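\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\Rf}{{\mathbb R}}
\newcommand{\Bf}{{\mathbb B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Worst-Case Reaching Time of Nominally Decoupled Variable Structure Control under Time-Varying Norm-Bounded Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Variable Structure Control (VSC) with $n$ relays by means of a Lyapunov function that weights the sliding variables by rank instead of by channel. Consider a nominally decoupled loop with a time-varying gain error of relative norm at most $\sin\theta$, $0<\theta<\pi/2$, and a disturbance below the rejection limit. The function, given in closed form, equals the worst-case reaching time from every initial state. From the unit cube this time grows like $n^{1/(1+\cos\theta)}$, whereas Persidskii estimates grow at least like $n$. For polytopic uncertainty the function provides an upper bound, which is minimized by Linear Matrix Inequalities (LMIs) once two scalars are fixed. Constant gain errors without disturbance are also treated. The order is then $\sqrt n$ if $\theta<\pi/4$, but at least $n^{1-160\cos\theta}$ if $\cos\theta\le10^{-3}$.
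\end{abstract}

\section{Introduction}

The starting point of this paper is the recent work \cite{GHN}, where Geromel, Hsu and Nunes use LMIs to minimize upper bounds on the reaching time of VSC and of Unit Vector Control (UVC). Their VSC bound comes from the Persidskii function $\sum_j p_j|\sigma_j|$ of \cite{HKB}. They found it much less accurate than its UVC counterpart, and asked for a class of Lyapunov functions that relaxes its diagonal structure.

Estimates that do not deteriorate with the dimension are classical when the closed-loop matrix is symmetric or row diagonally dominant \cite{Utkin}. For general coupling, the estimates known to us \cite{GHN,HKB,CBRO} are weighted $\ell_1$ norms. They add up the times that the channels would need one after the other, although the relays act simultaneously. The underlying question is how long reaching really takes.

We answer it exactly for nominally decoupled loops under time-varying norm-bounded uncertainty. The worst-case reaching time is
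\[
w_1|\sigma|_{(1)}+w_2|\sigma|_{(2)}+\cdots+w_n|\sigma|_{(n)},
\]
where $|\sigma|_{(1)}\ge\cdots\ge|\sigma|_{(n)}$ are the sorted magnitudes of the initial state. The weights are explicit and independent of $n$. If the relative gain error is bounded by $\sin\theta$, then $w_k$ decays like $k^{-\cos\theta/(1+\cos\theta)}$. Hence the uncertainty determines the \emph{exponent} with which the reaching time depends on the dimension. The same function gives convex design conditions for polytopic plants. Without disturbance, they cover every gain certified in \cite{GHN}, with an estimate that is never larger.

In \cite{GHN} the input matrix is constant. Our upper bound applies to that case but need not be attained, so we study it separately, without disturbance. For $\theta<\pi/4$, a second, cubic Lyapunov function shows that the worst-case time is comparable to the Euclidean norm of the initial state. It also leads to a bound on the loss with respect to time-optimal control, whose exponent is asymptotically sharp as $\theta\to0$. For $\theta$ close to $\pi/2$, we construct constant matrices for which no Euclidean bound holds uniformly in $n$.

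Sums with rank-dependent weights are familiar as Lorentz norms and as ordered weighted averages \cite{Yager}. Piecewise linear Lyapunov functions are standard for queueing networks \cite{DM}, and building a Lyapunov function from the settling time is an established idea \cite{BB,PP}. We are not aware of an earlier use of rank-dependent weights for relay systems. The threshold $\pi/4$ is related to the gain $\sqrt2$ of a rate limiter, found in \cite{Meg}.

Section II states the problem. Section III introduces the Lyapunov function, derives the design conditions and proves exactness. Section IV deals with constant input matrices. Two examples are given in Section V, and Section VI lists what remains open.

\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_p$ is the $\ell_p$ norm. The unit cube is $\{\sigma:\|\sigma\|_\infty\le1\}$. The set ${\rm Sign}(\sigma)$ consists of all $s\in[-1,1]^n$ with $s_j={\rm sign}(\sigma_j)$ whenever $\sigma_j\ne0$. We write $\xi_+=\max(\xi,0)$, and $a_k\sim b_k$ if $a_k/b_k\to1$. A block determined by symmetry is marked $\bullet$.

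\section{Problem Statement}

Consider the system
\begin{align}\label{plant}
\dot\sigma=B(t)u+f(t),\qquad u=K\,{\rm sign}(\sigma)
\end{align}
with $\sigma\in\Rf^n$, $u\in\Rf^m$ and $\sigma(0)=\sigma_0$. It is assumed that:
\begin{itemize}
\item[i)] $B(t)$ is measurable, with values in a compact set $\Bf\subset\Rf^{n\times m}$.
\item[ii)] $f(t)$ is measurable and $\|f(t)\|\le\delta$.
\end{itemize}
The Filippov solutions \cite{Fil} of (\ref{plant}) are the Lipschitz functions that satisfy, for almost all $t$,
\begin{align}\label{fil}
\dot\sigma=B(t)Ks+f(t),\qquad s\in{\rm Sign}(\sigma).
\end{align}
The reaching time of a solution is the first instant after which it vanishes identically. Its supremum over all admissible $B$, $f$ and all solutions is denoted by $T_r(\sigma_0)$. The supremum restricted to constant $B\in\Bf$ and $f=0$ is denoted by $T_c(\sigma_0)$.

Two uncertainty models are of interest. The first is the polytope $\Bf={\rm co}\{B_1,\dots,B_N\}$. The second is the norm-bounded set $\Bf=\{(I+E)B_0:\|E\|\le r\}$, with ${\rm rank}(B_0)=n$. For the latter, the loop is called \emph{nominally decoupled} if $B_0K=-\kappa I$ with $\kappa>0$. After dividing $\sigma$, $f$ and $\delta$ by $\kappa$, it becomes
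\begin{align}\label{loop}
\dot\sigma=-(I+E(t))s+f(t),\qquad \|E(t)\|\le r.
\end{align}
Throughout, $0<r<1$, and we put
\[
r=\sin\theta,\qquad c=\cos\theta=\sqrt{1-r^2}.
\]
Our goals are to bound $T_r$ in a form suitable for design, and to determine it exactly for (\ref{loop}).

\section{Rank-Weighted VSC Design}

Fix $d\ge0$ with $r+d<1$ and let $\rho_k=r\sqrt k+d$. For $k\ge2$ define
\begin{align}\label{mu}
g_k=\rho_k^2-\rho_{k-1}^2,\qquad
\mu_k=\frac{\rho_k^2+\rho_k\rho_{k-1}\sqrt{1-g_k}}{g_k}.
\end{align}
For $d=0$ this reduces to $\mu_k=k+c\sqrt{k(k-1)}$. The weights are given by $w_1=1/(1-\rho_1)$, $U_1=\rho_1w_1$ and
\begin{align}\label{w}
U_k=U_1\prod_{j=2}^k\frac{\mu_j}{\mu_j-1},\qquad w_k=\frac{U_k}{\mu_k},\qquad k\ge2.
\end{align}

\begin{lemma}\label{lem}
The weights are well defined, $w_1>w_2>\cdots>0$, and for every $k\ge1$
\begin{align}\label{id}
\sum_{j=1}^k w_j-1=U_k=\rho_k\Big(\sum_{j=1}^k w_j^2\Big)^{1/2}.
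\end{align}
Moreover, for some $C=C(r,d)>0$,
\begin{align}\label{asy}
U_k\sim Ck^{1/(1+c)},\qquad w_k\sim\frac{C}{1+c}\,k^{-c/(1+c)}.
\end{align}
\end{lemma}

\begin{proof}
The sequence $g_k=r^2+2rd(\sqrt k-\sqrt{k-1})$ is nonincreasing, and $0<g_k\le\rho_1^2<1$. Since $\rho_k^2/g_k=1+\rho_{k-1}^2/g_k$, we have $\mu_k>2$. The same identity shows that $\rho_k^2/g_k$ increases by at least one at each step. The remaining term of $\mu_k$ is strictly increasing, so $\mu_{k+1}>\mu_k+1$.

From (\ref{w}),
\[
w_k=U_k-U_{k-1}=U_{k-1}/(\mu_k-1),\qquad k\ge2.
\]
Hence $w_2<U_1<w_1$, and $w_{k+1}<U_k/\mu_k=w_k$ for $k\ge2$. As $w_1=1+U_1$, the first equality in (\ref{id}) follows by telescoping.

Next, $\mu_k$ is a root of $g_k\mu^2-2\rho_k^2\mu+\rho_k^2(1+\rho_{k-1}^2)=0$. This equation can be rearranged as
\[
\mu_k^2/\rho_k^2=(\mu_k-1)^2/\rho_{k-1}^2+1 .
\]
Multiplying by $w_k^2$ gives $U_k^2/\rho_k^2=U_{k-1}^2/\rho_{k-1}^2+w_k^2$. Together with $U_1/\rho_1=w_1$, this proves the second equality.

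Finally, $g_k=r^2+O(k^{-1/2})$ yields $\mu_k=(1+c)k+O(\sqrt k)$. Therefore
\[
\log\frac{\mu_k}{\mu_k-1}=\frac1{(1+c)k}+O(k^{-3/2}),
\]
and summation gives (\ref{asy}).
\end{proof}

Our Lyapunov function candidate is
\begin{align}\label{V}
V(x)=\sum_{j=1}^n w_j|x|_{(j)}=\max_\pi\sum_{j=1}^n w_j|x_{\pi(j)}|,
\end{align}
where $\pi$ ranges over all permutations. The two expressions agree because the weights decrease, and the second shows that $V$ is a norm.

\begin{theorem}\label{th1}
Let $K$ be given. Suppose there exist a diagonal matrix $D>0$ and scalars $r>0$, $d\ge0$ with $r+d<1$ such that
\begin{align}\label{cond}
\|I+DBK\|\le r\quad\forall B\in\Bf,\qquad \delta\|D\|\le d.
\end{align}
Then the origin of (\ref{plant}) is globally finite-time stable and $T_r(\sigma_0)\le V(D\sigma_0)$.
\end{theorem}

\begin{proof}
With $x=D\sigma$ and $e=(I+DBK)s+Df$, equation (\ref{fil}) becomes
\[
\dot x=-s+e,\qquad s\in{\rm Sign}(x),\qquad \|e\|\le r\|s\|+d.
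\]
Take $t>0$ at which this holds and at which $x$, $V(x)$ and all the $|x_j|$ are differentiable. Almost every $t$ qualifies. If $x(t)=0$, then $V(x)$ is at a minimum and $\dot V=0$. Otherwise, let $J$ be the set of indices of the nonzero components of $x(t)$, and let $k\ge1$ be its size.

We first show that the sliding channels cannot increase the perturbation acting on the others. For $j\notin J$, differentiability of $|x_j|$ at a zero forces $\dot x_j=0$, that is, $e_j=s_j$. With $\xi=\sum_{j\notin J}s_j^2$ we obtain
\[
\sum_{j\in J}e_j^2\le\big(r\sqrt{k+\xi}+d\big)^2-\xi .
\]
The derivative of the right-hand side with respect to $\xi$ is at most $r^2+rd-1<0$. Hence
\begin{align}\label{eJ}
\sum_{j\in J}e_j^2\le\rho_k^2 .
\end{align}

Let $\pi$ sort the magnitudes of $x(t)$ in nonincreasing order, so that $J=\{\pi(1),\dots,\pi(k)\}$. Along the solution, $V(x)-\sum_jw_j|x_{\pi(j)}|$ is nonnegative and vanishes at time $t$. Its derivative at $t$ is therefore zero. By the Cauchy--Schwarz inequality, (\ref{eJ}) and (\ref{id}),
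\begin{align*}
\dot V&=\sum_{j=1}^k w_j\big(-1+s_{\pi(j)}e_{\pi(j)}\big)\\
&\le-\sum_{j=1}^k w_j+\rho_k\Big(\sum_{j=1}^k w_j^2\Big)^{1/2}=-1 .
\end{align*}
Thus the norm $V(x)$ never increases, and it decreases at least at unit rate until it vanishes.
\end{proof}

We now turn to the design of $K$ when $\Bf$ is a polytope. By convexity, (\ref{cond}) only has to be checked at the vertices. Introduce the diagonal matrix $X=D^{-2}>0$ and $Y=KD^{-1}$. A congruence with ${\rm diag}(D,D)$ shows that (\ref{cond}) is equivalent to
\begin{align}\label{lmi1}
\begin{bmatrix} rX & X+B_iY\\ \bullet & rX\end{bmatrix}\ge0,\qquad d^2X\ge\delta^2I
\end{align}
for $i=1,\dots,N$.

\medskip
{\bf Reaching time LMI:} The inequality $\xi_j\ge|\sigma_{0j}|/\sqrt{X_{jj}}$ holds if and only if some $\eta_j$ satisfies
\begin{align}\label{lmi2}
\begin{bmatrix} X_{jj}&\eta_j\\ \bullet&1\end{bmatrix}\ge0,\qquad
\begin{bmatrix} \xi_j&\sqrt{|\sigma_{0j}|}\\ \bullet&\eta_j\end{bmatrix}\ge0 .
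\end{align}
The maximum in (\ref{V}) is an assignment problem. By linear programming duality, $V(\xi)$ is the least value of $\sum_j(\alpha_j+\beta_j)$ subject to
\begin{align}\label{lmi3}
\alpha_j+\beta_k\ge w_k\xi_j,\qquad j,k=1,\dots,n.
\end{align}

{\bf Control bounding LMI:} The constraint $\|K\|\le\bar\kappa$, which ensures $\|u\|\le\bar\kappa\sqrt n$, is equivalent to
\begin{align}\label{lmi4}
\begin{bmatrix}\bar\kappa^2I&Y\\ \bullet&X\end{bmatrix}\ge0 .
\end{align}
For fixed $(r,d)$, the best estimate offered by Theorem \ref{th1} is thus the value of the semidefinite program
\[
\inf_{X,Y,\xi,\eta,\alpha,\beta}\Big\{\sum_{j=1}^n(\alpha_j+\beta_j):\ (\ref{lmi1})\text{--}(\ref{lmi4})\Big\},
\]
and the gain is $K=YX^{-1/2}$. The scalars $r$ and $d$ are found by an outer search. If $\delta=0$ one can take $d=0$.

\begin{remark}
Let $\delta=0$. The VSC design of \cite{GHN} produces $K$ and $P={\rm diag}(p_j)>0$ with $K^TB_i^TP+PB_iK+I<0$ for all $i$, and its estimate is $2\sum_jp_j|\sigma_{0j}|$. Take $D=2\epsilon P$. Since that inequality is strict, for small $\epsilon>0$ we have
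\[
(I+DB_iK)^T(I+DB_iK)\le(1-\epsilon)^2I .
\]
So Theorem \ref{th1} applies to the same gain, with $r=1-\epsilon$ and $w_1=1/\epsilon$. It gives $V(D\sigma_0)\le2\sum_jp_j|\sigma_{0j}|$, strictly if $\sigma_0$ has two or more nonzero components.
\end{remark}

The main result is that, for (\ref{loop}), the estimate has no conservatism at all.

\begin{theorem}\label{th2}
Consider (\ref{loop}) with $r+\delta<1$, and take $d=\delta$ in (\ref{mu})--(\ref{w}). For every $n$ and every $\sigma_0\in\Rf^n$,
\begin{align}\label{exact}
T_r(\sigma_0)=\sum_{j=1}^n w_j|\sigma_0|_{(j)} .
\end{align}
This value is attained by piecewise constant $E$ and $f$ with at most $n$ pieces. As $n\to\infty$,
\begin{align}
\max_{\|\sigma_0\|_\infty\le1}T_r(\sigma_0)&=1+U_n\sim Cn^{1/(1+\cos\theta)},\label{cube}\\
\max_{\|\sigma_0\|\le1}T_r(\sigma_0)&=\frac{U_n}{\rho_n}\sim\frac Cr\,n^{\frac12\tan^2(\theta/2)}.\label{ball}
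\end{align}
\end{theorem}

\begin{proof}
Theorem \ref{th1} with $D=I$ gives $T_r\le V$. For the converse, note that the problem is invariant under permutations and sign changes of the coordinates. So suppose that the current state satisfies
\[
\sigma_1\ge\cdots\ge\sigma_k>0,\qquad \sigma_j=0\quad(j>k).
\]
Let $s$ have its first $k$ entries equal to one and the others zero. Let $h$ be the unit vector in the direction of $(w_1,\dots,w_k,0,\dots,0)$. Choose
\[
E=-r\,hs^T/\sqrt k,\qquad f=\delta h .
\]
These values are admissible, and (\ref{loop}) reads $\dot\sigma=-s+\rho_kh$. The last $n-k$ components stay at zero. Because the weights decrease, the differences $\sigma_j-\sigma_{j+1}$, $j<k$, increase. Consequently, until $\sigma_k$ vanishes, the ordering persists, $s\in{\rm Sign}(\sigma)$, and $\dot V=-1$ by (\ref{id}). Since $V\ge0$, the component $\sigma_k$ vanishes in finite time.

At that instant we repeat the construction with a smaller $k$. After at most $n$ stages the origin is reached, and $\dot V=-1$ in all of them. The elapsed time is therefore $V(\sigma_0)$, which proves (\ref{exact}).

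The maxima of $V$ on the cube and on the ball are $\sum_jw_j$ and $(\sum_jw_j^2)^{1/2}$. Now (\ref{cube}) and (\ref{ball}) follow from Lemma \ref{lem} and the identity $\frac1{1+c}-\frac12=\frac12\tan^2(\theta/2)$.
\end{proof}

\begin{remark}
The condition $r+\delta<1$ is necessary. Otherwise $E=-rI$ and a constant disturbance prevent a state on a coordinate axis from approaching the origin. Testing (\ref{exact}) on the axes also shows that any valid estimate of the form $\sum_jp_j|\sigma_{0j}|$ has $p_j\ge w_1$ for all $j$. At a vertex of the cube, every such estimate is thus too large by a factor of order at least $n^{c/(1+c)}$.
\end{remark}

\begin{remark}
If $s$ is replaced by $\sigma/\|\sigma\|$ in (\ref{loop}), then $\|\sigma\|$ decreases at least at the rate $1-r-\delta$. So UVC brings the unit ball to the origin in a time independent of $n$. By (\ref{ball}), VSC with the same gain loses this property for every $r>0$.
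\end{remark}

\section{Constant Input Matrices}

In this section $B$ is constant and $f=0$. When $BK$ is nonsingular, the variable $z=-(BK)^{-1}\sigma$ obeys $\dot z=-s$. Hence
\[
T_0=\|(BK)^{-1}\sigma_0\|_\infty
\]
is the minimum time in which the origin can be reached by a controller that knows $B$ and uses inputs in $K[-1,1]^n$.

\begin{theorem}\label{th3}
Let $B$ be constant and $f=0$. Suppose that $\|I+DBK\|\le r<1/\sqrt2$ for some diagonal $D>0$. Then the reaching time $T$ of every solution satisfies
\begin{align}
T&\le\frac{\|(BK)^{-1}\sigma_0\|_3}{1-2r^2}\le\frac{\|D\sigma_0\|}{(1-r)(1-2r^2)},\label{l3}\\
T&\le\Big(2+\frac1{1-2r^2}\Big)\,n^{1/p}\,T_0,\label{comp}
\end{align}
where $p=2\log_2(2/r)$.
\end{theorem}

\begin{proof}
The matrix $A=-DBK$ satisfies $\|I-A\|\le r$, so it is nonsingular. With $x=D\sigma=Az$ we have $\|x-z\|\le r\|z\|$. Put $y_j=|z_j|$ and $W=\{j:x_jz_j\le0\}$. For $j\in W$ we have $|x_j-z_j|\ge y_j$, and so
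\begin{align}\label{W}
\sum_{j\in W}y_j^2\le r^2\|z\|^2 .
\end{align}
Almost everywhere, $\dot y_j=-1$ for $j\notin W$ and $\dot y_j\le1$ for $j\in W$. Therefore
\[
\frac13\frac{d}{dt}\|z\|_3^3\le-(1-2r^2)\|z\|^2\le-(1-2r^2)\|z\|_3^2 .
\]
Thus $\|z\|_3$ decreases at least at the rate $1-2r^2$ until it vanishes. Since $\|z\|_3\le\|z\|\le\|x\|/(1-r)$, we obtain (\ref{l3}).

For (\ref{comp}), assume $\sigma_0\ne0$ and let $\tau=t+T_0$, so that $y_j\le\tau$ at all times. Let $a=p-3>0$, for which $2^{a+1}r^2=1$. Define
\[
\Phi(y,\tau)=\int_0^y\xi^2(\tau+y-\xi)^a\,d\xi .
\]
Its partial derivatives satisfy $\Phi_y=y^2\tau^a+\Phi_\tau$ and $0\le\Phi_\tau\le y^2((\tau+y)^a-\tau^a)$. Hence $0\le\Phi_y\le y^2(2\tau)^a$ for $y\le\tau$. Using (\ref{W}),
\begin{align*}
\frac{d}{dt}\sum_j\Phi(y_j,\tau)
&=-\tau^a\|z\|^2+\sum_j\Phi_y(y_j,\tau)(1+\dot y_j)\\
&\le\tau^a\Big(-\|z\|^2+2^{a+1}\sum_{j\in W}y_j^2\Big)\le0 .
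\end{align*}
As $\tau^ay^3\le3\Phi(y,\tau)\le(2\tau)^ay^3$ for $y\le\tau$, it follows that
\[
\tau^a\|z\|_3^3\le n(2T_0)^aT_0^3 .
\]
At $\tau=2n^{1/p}T_0$ this gives $\|z\|_3\le n^{1/p}T_0$. Applying (\ref{l3}) from that instant proves (\ref{comp}).
\end{proof}

For the nominal plant $B_0=I$, this solves the minimum reaching time problem over all gains, up to a factor independent of the dimension.

\begin{corollary}\label{cor}
Let $m=n$ and $\Bf=\{B:\|B-I\|\le r\}$ with $r<1/\sqrt2$. For every $\sigma_0$,
\[
r\|\sigma_0\|\le\inf_{\|K\|\le1}T_c(\sigma_0)\le\frac{\|\sigma_0\|}{(1-r)(1-2r^2)},
\]
and $K=-I$ satisfies the upper bound.
\end{corollary}

\begin{proof}
The upper bound is (\ref{l3}) with $D=I$. Let $\sigma_0\neq0$. As $B$ ranges over $\Bf$, the vector $B^{-1}\sigma_0$ fills the set $\{v:\|\sigma_0-v\|\le r\|v\|\}$, as one sees by taking $B=I+(\sigma_0-v)v^T/\|v\|^2$. This set is a ball of radius $r\|\sigma_0\|/(1-r^2)$.

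If $K$ is singular, some point of the ball lies outside the range of $K$, and the origin is never reached. Otherwise, the rows of $K^{-1}$ have norm at least one. Then $T_0=\|K^{-1}B^{-1}\sigma_0\|_\infty$ is at least the radius for some $B\in\Bf$.
\end{proof}

The next theorem shows the limits of Theorem \ref{th3}. The exponent in (\ref{comp}) is asymptotically sharp, and a Euclidean bound such as (\ref{l3}) fails for $r$ close to one.

\begin{theorem}\label{th4}
Consider (\ref{loop}) with constant $E$, $\|E\|\le r$, and $f=0$.
\begin{itemize}
\item[i)] There is $\gamma(r)>0$, with $2\gamma(r)\log_2(2/r)\to1$ as $r\to0$, such that for every $n\ge2$ some $E$ and some solution have $T_0=1$ and $T\ge n^{\gamma(r)}/4$.
\item[ii)] If $c\le10^{-3}$ and $n\ge8$, then $T_c(\sigma_0)\ge n^{1-160c}$ for some $\sigma_0$ in the unit cube.
\end{itemize}
\end{theorem}

\begin{proof}
In both constructions, unused coordinates start at zero and $E$ is extended to them by zero.

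i) Put $L=2+\log(1/r)$, $q=\lceil(L/r)^2\rceil$, $\lambda=2L/(L+1)$ and $\gamma=\log\lambda/\log q$. Then $0<\gamma<1$, and $\gamma$ has the stated asymptotic behavior. Let $M$ be the largest integer with $2q^M\le n$. Take disjoint groups of coordinates of sizes $q^{M-l}$, $l=0,\dots,M$.

Let $Sz$ vanish on group $0$ and, on group $l\ge1$, be constant and equal to the mean of $z$ over group $l-1$. Then $\|S\|\le q^{-1/2}$, so $E=-LS$ is admissible. Let $z(t)$ be constant on each group, with values
\[
z^0=(1-t)_+,\qquad z^l=\big(\min\{t,\lambda^l-t\}\big)_+,\quad l\ge1 .
\]
The vector $\sigma=(I+E)z$ has the values $\sigma^0=z^0$ and $\sigma^l=z^l-Lz^{l-1}$. For $l\ge1$,
\[
\min\{t,\lambda^{l-1}-t\}\le z^{l-1}\le(\lambda^{l-1}-t)_+ ,
\]
and the three lines $t$, $\lambda^l-t$ and $L(\lambda^{l-1}-t)$ meet at $t=\lambda^l/2$. As $L>1$, it follows that $\sigma^l$ is negative on $(0,\lambda^l/2)$, positive on $(\lambda^l/2,\lambda^l)$ and zero afterwards. Thus $-\dot z\in{\rm Sign}(\sigma)$ almost everywhere, and $\sigma$ is a solution. It has $T_0=1$ and
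\[
T=\lambda^M=q^{M\gamma}\ge(n/2q)^\gamma\ge n^\gamma/4 .
\]

ii) We prescribe a trajectory and then find a matrix that produces it. Let $M\ge1$ satisfy $2^{M+2}\le n<2^{M+3}$. Take disjoint groups $G_l$ of sizes $2^{M-l}$, $l=-1,\dots,M$, and one further coordinate. This uses $2^{M+2}$ coordinates.

Consider real series $F(\zeta)=\sum_{l\ge-1}F_l\zeta^l$ whose coefficients are constant for $l>M$. Let $[F]$ be the vector equal to $F_l$ on $G_l$ and to $F_{M+1}$ on the further coordinate. Since $\sum_{l>M}2^{M-l}=1$, Parseval's identity gives
\begin{align}\label{pars}
\|[F]\|^2=\sum_{l\ge-1}2^{M-l}F_l^2=\frac{2^M}{2\pi}\int_0^{2\pi}|F(\zeta)|^2d\phi,
\end{align}
where $\zeta=e^{i\phi}/\sqrt2$. Put $b=1-100c\ge0.9$, $\nu=(1-b)/6$ and
\begin{align*}
H_0&=\frac{1-2\zeta^2}{1-\zeta}=1+\zeta-\zeta^2-\zeta^3-\cdots,\\
H&=H_0-\nu/\zeta,\qquad Q=c(1-2b\zeta).
\end{align*}
We claim that, on the circle $|\zeta|=1/\sqrt2$,
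\begin{align}\label{symb}
|Q-H|\le r|H| .
\end{align}

On this circle $1/\zeta=2\bar\zeta$ and $\sin^2\phi\le|1-\zeta|^2\le3$. Direct calculation gives
\[
|H_0|=\frac{2|\sin\phi|}{|1-\zeta|}\le2,\quad
{\rm Re}\,H_0=\frac{2\sin^2\phi}{|1-\zeta|^2}\ge\frac23\sin^2\phi .
\]
Moreover, $(1-1/\zeta)H_0=2\zeta-2\bar\zeta$ is purely imaginary. Since $\bar Q/c=1-b/\zeta=(1-b)+b(1-1/\zeta)$, we get
\begin{align*}
{\rm Re}(\bar QH)/c&=6\nu\,{\rm Re}\,H_0+\nu\big(2b\cos2\phi-\sqrt2\cos\phi\big)\\
&\ge4\nu\sin^2\phi+\nu\big(2b-4\sin^2\phi-\sqrt2\big)\\
&=\nu(2b-\sqrt2)\ge6c .
\end{align*}
Also $|H|\le2.1$ and $|Q|\le2.5c$. Therefore
\begin{align*}
|Q-H|^2-r^2|H|^2&=c^2|H|^2+|Q|^2-2{\rm Re}(\bar QH)\\
&\le(4.41+6.25-12)c^2<0,
\end{align*}
which proves (\ref{symb}).

For $l=0,\dots,M-1$, let $s^l=[\zeta^lH]$ and $v^l=[\zeta^lQ]$. By (\ref{pars}) and (\ref{symb}), for all real $a_l$,
\[
\Big\|\sum_la_l(v^l-s^l)\Big\|\le r\Big\|\sum_la_ls^l\Big\| .
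\]
Hence $Es^l=v^l-s^l$ defines a linear map of norm at most $r$ on the span of the $s^l$. Extend it by zero on the orthogonal complement. Then $\|E\|\le r$ and $(I+E)s^l=v^l$.

Start from $\sigma_0$ equal to one on $G_0$ and zero elsewhere. Suppose that the state equals $(2b)^l$ on $G_l$ and zero elsewhere, with $l<M$. Let it move with velocity $-v^l$ for a time $(2b)^l/c$. During this stage the state is positive on $G_l\cup G_{l+1}$, where $s^l=1$. It is zero elsewhere, where the entries of $s^l$ lie in $[-1,1]$. So the motion is a solution, and it ends with the value $(2b)^{l+1}$ on $G_{l+1}$ and zero elsewhere.

The last stage, $l=M-1$, takes at least $(2b)^M/(2c)$. Since $\log_2b\ge-160c$ and $2^M>n/8$, this is at least $n^{1-160c}/(16c)\ge n^{1-160c}$.
\end{proof}

\begin{remark}
By (\ref{cube}), $T_c=O(n^{1-c/2})$ on the unit cube. For small $c$, the power of $n$ that Theorem \ref{th1} saves over the Persidskii estimate is therefore optimal up to a constant factor in the exponent, even for constant matrices.
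\end{remark}

\section{Illustrative examples}

The values below are direct evaluations of (\ref{mu})--(\ref{w}), with $\delta=d=0$.

\subsection{Visual servoing}

In the first example of \cite{GHN}, $\sigma_0=[1~1]^T$ and the optimal Persidskii design gives
\[
B_iK=-\kappa\begin{bmatrix}a_i&b_i\\-b_i&a_i\end{bmatrix},\qquad\kappa\approx6.564,
\]
with $a_i\in\{1/\sqrt2,1\}$ and $b_i=\pm1/\sqrt2$. The estimate reported there is $0.4309$. For the same gain, $D=(0.2/\kappa)I$ satisfies (\ref{cond}) with $r^2=1.04-0.2\sqrt2$. Then $w_1\approx7.701$, $w_2\approx3.949$ and $T_r(\sigma_0)\le0.356$. Theorem \ref{th2} does not apply here, because the polytope is only a small part of the norm ball.

\subsection{A loop with several channels}

Consider (\ref{loop}) with $r=0.6$ and $\sigma_0=[1~\cdots~1]^T$. The table compares the exact worst-case time with the smallest valid Persidskii estimate, $nw_1$.
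\begin{center}
\begin{tabular}{l|cccc}
$n$ & 1 & 2 & 3 & 6\\ \hline
$T_r(\sigma_0)$ & 2.50 & 3.20 & 3.76 & 5.06\\
$nw_1$ & 2.50 & 5.00 & 7.50 & 15.00
\end{tabular}
\end{center}
With six channels the estimate is already almost three times too large. The ratio grows like $n^{4/9}$.

\section{Conclusions}

Attaching the weights of the Persidskii function to ranks keeps the VSC design convex, apart from two scalars. For nominally decoupled loops under time-varying norm-bounded uncertainty, it also gives the exact worst-case reaching time, of order $n^{1/(1+\cos\theta)}$ on the unit cube. For constant uncertainty without disturbance, the order is $\sqrt n$ when $\theta<\pi/4$, and the exponent tends to one as $\theta\to\pi/2$.

Two questions remain open. The first is the exact angle at which constant uncertainty leaves the $\sqrt n$ regime. The second is whether a gain that does not decouple the nominal plant can lower the exponent under time-varying uncertainty. For $B_0=I$ and $\|K\|\le1$, the proof of Corollary \ref{cor} only shows that it cannot fall below $1/2$.

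\end{document}
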